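# Global Optimization of On/Off-Switching Times for Scalar Conservation Laws: Tractability and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether globally optimal switching times of an on/off-control can be computed efficiently when the state solves a scalar conservation law with uniformly convex flux and the objective is a tracking functional at the final time. The answer depends on the source term.

Without a source term, we consider $m$ switching devices in a row and any bound on the total number of off-phases. We show that a control within $\varepsilon$ of the global optimum can be found with a number of arithmetic operations and data evaluations that is polynomial in $m$ and $1/\varepsilon$. No nondegeneracy of shocks or switching points is needed.

With a source term that is affine in the state, the problem is strongly NP-hard. This holds for one device, a suitable constant initial state, a linear objective and every admissible polynomial flux with rational coefficients. If the flux is not symmetric, the source term can be taken arbitrarily small, and the source-free problem with a linear running cost is strongly NP-hard as well.

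**Keywords:** optimal control; scalar conservation law; traffic light; global optimization; computational complexity

**AMS Subject Classification:** 35L65; 49M25; 90C26; 90C39; 68Q17

## 1. Introduction

We consider entropy solutions of

$$y_t+f(y)_x=g(t,x,y)\quad\text{on } ]0,T[\times\mathbb R,\qquad y(0,\cdot)=u_I, \tag{1.1}$$

controlled by devices that can interrupt the flux at given points, as traffic lights do on a road. The control $\sigma$ is the list of switching times, and the objective is

$$J(y(\sigma)):=\int_a^b\psi\big(y(T,x;\sigma),y_d(x)\big)\,dx. \tag{1.2}$$

Pfaff and Ulbrich [18], building on [20], showed under nondegeneracy conditions that (1.2) is differentiable in $\sigma$, and they expressed the gradient through an adjoint state. Their calculus covers source terms that are affine in $y$. It opens the problem to descent methods, which look for stationary points. We ask whether the *global* minimum can be computed. Exhaustive search takes time exponential in the number $n$ of off-phases.

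It turns out that the source term decides this question. For $g=0$, Theorem 4.1 gives an $\varepsilon$-optimal control for $m$ devices with at most $n$ off-phases in total. The work is polynomial in $m$ and $1/\varepsilon$, uniformly in $n$. For affine $g$, Theorem 4.3 shows that no comparable algorithm exists unless $\mathrm P=\mathrm{NP}$, even for one device and any fixed rational polynomial flux of the admissible class.

Global optimization of traffic lights has been approached through mixed-integer programs [11, 12], for which no polynomial running time is known. For hyperbolic switching problems, relaxation and rounding [13] transfer the question to a relaxed control problem. For control by the initial data and a particular quadratic cost, the problem is reduced in [1] to a projection onto a convex set. Cardaliaguet and Souganidis [5] control a single junction by a flux limiter. They derive optimality conditions for linear running costs and find bang-bang optima in a special case; see also [2]. Corollary 4.4 shows that their general problem is strongly NP-hard. Hardness is known for the coordination of signal offsets in networks [14], where the network carries the combinatorial difficulty. In our construction it is carried by the shocks of one light. We are not aware of earlier complexity results for (1.1), (1.2).

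The representation of solutions as minima of elementary solutions comes from the Lax–Hopf theory of traffic flow [5, 6, 9]. Our recursion has the form of the classical one for polygon triangulations [15], and the use of separators in the minimization diagram of an unknown optimum is related to [16]. The new steps are a triangulation theorem for envelopes of rarefaction fans and an encoding of planar graphs in the shocks on the two sides of a device.

In §2 we formulate the problem, and §3 describes the attainable states for $g=0$. The main results are stated in §4 and proved in §5.

## 2. Formulation of the problem

### 2.1 *Schedules and solutions*

The devices are located at a set $\Xi\subset\mathbb R$ of $m\ge1$ points. We assume:

- **(A1)** $f\in C^2([0,1])$, $f(0)=f(1)=0$, $f''\ge m_{f''}>0$, and $u_I\in L^\infty(\mathbb R;[0,1])$.
- **(A2)** $\psi\in C^{1,1}_{\rm loc}(\mathbb R^2)$ and $y_d\in BV(a,b)$.
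- **(A3)** $g=\alpha(t,x)-\beta(t,x)y$ with bounded $C^1$ functions $0\le\alpha\le\beta$ that vanish within some distance $\varepsilon_g>0$ of $\Xi$.

Let $y^*$ be the minimizer of $f$, and put $\kappa:=-f(y^*)$ and $M_{f'}:=\max|f'|$. We call $f$ *symmetric* if $f(y)\equiv f(1-y)$.

A *schedule* $\sigma$ is a finite list of off-phases $(\xi^i,\sigma^i_{\rm off},\sigma^i_{\rm on})$ with $\xi^i\in\Xi$ and $0\le\sigma^i_{\rm off}\le\sigma^i_{\rm on}\le T$. The set of schedules with at most $n$ off-phases is $\Sigma_n$, and $\Sigma_\infty:=\bigcup_n\Sigma_n$. For one device, $\Sigma_n$ corresponds to the closure of the control set in [18]. Let $\Gamma(\sigma)$ be the union of the segments $[\sigma^i_{\rm off},\sigma^i_{\rm on}]\times\{\xi^i\}$.

A function $y=y(\sigma)\in C([0,T];L^1_{\rm loc})$ with values in $[0,1]$ is a *solution* if $y(0,\cdot)=u_I$, the Kružkov inequalities for (1.1) hold off $\Gamma(\sigma)$, and $f(y)=0$ on both sides of $\Gamma(\sigma)$. The traces exist by [17]. The last condition says that they lie in $\{0,1\}$. This is equivalent to the boundary conditions in the sense of [3] that are used in [18]; compare also [7].

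The Kružkov flux of two solutions vanishes on $\Gamma(\sigma)$. The usual argument therefore gives uniqueness and finite speed of propagation. Since $g_y\le0$, it also gives

$$\|y(t,\cdot)-\tilde y(t,\cdot)\|_1\le\int_0^t\!\!\int_{\mathbb R}\max_{0\le w\le1}|g-\tilde g|(s,x,w)\,dx\,ds \tag{2.1}$$

for two source terms and the same schedule and initial data. Existence for $g=0$ is part of Proposition 3.2. For $g\neq0$ we only need one device and constant initial data, and there the solution is obtained by concatenation as in [18, Cor. 3.1].

### 2.2 *Example: A road with exits*

In the LWR model, $1-y$ is the normalized density of cars. The Greenshields flux $f(y)=y(y-1)$ is symmetric. The source term $g=\beta(1-y)$ describes cars leaving the road at rate $\beta$. For $\psi=1-y$, the objective counts the cars that remain in $[a,b]$ at time $T$.

## 3. Structural properties of the source-free problem

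In this section $g=0$. Let $\Theta$ be the inverse of $f'$, extended by $0$ to the left and by $1$ to the right. Define

$$K(\tau,x):=\max_{0\le w\le1}\big(xw-\tau f(w)\big),\qquad \tau\ge0.$$

Then $K(0,x)=x^+$ and $K(\tau,0)=\kappa\tau$. For $\tau>0$ we have $K_x=\Theta(x/\tau)$ and $K_\tau=-f(K_x)\in[0,\kappa]$.

A solution $y(\sigma)$ is a weak solution across $\Gamma(\sigma)$. Hence $y=U_x$ for a Lipschitz *potential* $U$ with

$$U_t+f(U_x)=0,\quad 0\le U_x\le1\quad\text{a.e.},\qquad U(0,x)=U_I(x):=\int_0^xu_I. \tag{3.1}$$

Every Lipschitz function with (3.1) satisfies $0\le U_t\le\kappa$. Mollification and integration along a line give

$$U(t,x)\le U(s,x')+K\big((t-s)^+,x-x'\big). \tag{3.2}$$

The empty schedule has the potential $U^0(t,x)=\min_{x'}\big(U_I(x')+K(t,x-x')\big)$, which satisfies $U^0_{xx}\le1/(m_{f''}t)$; see [8, Ch. 11].

**Definition 3.1** (Fans and envelopes). Let $\mathcal Z$ be the set of all $z=(\xi,s,q)$ with $\xi\in\Xi$, $0\le s\le T$ and $0\le q-U_I(\xi)\le\kappa T$. The *fan* of $z$ and the *envelope* of a finite set $Z\subset\mathcal Z$ are

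$$C_z(t,x):=q+K\big((t-s)^+,x-\xi\big),\qquad U_Z:=\min\Big\{U^0,\ \min_{z\in Z}C_z\Big\}.$$

Away from its *stem* $[0,s]\times\{\xi\}$, a fan satisfies

$$0\le\partial_x^2C_z\le\frac1{m_{f''}}\min\Big\{\frac1{(t-s)^+},\frac{M_{f'}}{|x-\xi|}\Big\}. \tag{3.3}$$

The following form of the Lax–Hopf formula shows that the parameters of the fans can be chosen independently of each other.

**Proposition 3.2** (Attainable states). *Let* (A1) *hold. The potentials of the schedules in $\Sigma_n$ are exactly the envelopes $U_Z$ with $|Z|\le n$.*

*Proof.* Where $|x-\xi|\ge M_{f'}t$, we have $U^0\le U_I(\xi)+(x-\xi)^+\le C_z$. Thus $U_Z=U^0$ where $\operatorname{dist}(x,\Xi)\ge M_{f'}t$. A finite minimum of a.e. solutions is an a.e. solution, so $U_Z$ satisfies (3.1). For $t>0$ and $x\notin\Xi$, the one-sided bounds above give local $BV$ bounds on $\partial_xU_Z$. Together these facts imply $\partial_xU_Z\in C([0,T];L^1_{\rm loc})$.

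Consequently $U_Z$ is the potential of $\sigma$ as soon as two conditions hold:

- (a) $U_Z$ is locally semiconcave in $x$ on $\{t>0\}\setminus\Gamma(\sigma)$. This is Oleinik's entropy condition.
- (b) $U_Z$ is constant on each segment of $\sigma$. Since $f\le0$, the flux traces then vanish.

Let $\sigma$ be given, with its off-phases ordered by $\sigma^i_{\rm off}$. Put $V_0:=U^0$ and

$$q_i:=V_{i-1}(\sigma^i_{\rm off},\xi^i),\qquad z_i:=(\xi^i,\sigma^i_{\rm on},q_i)\in\mathcal Z,\qquad V_i:=\min\{V_{i-1},C_{z_i}\}. \tag{3.4}$$

Let $V$ be the last of these functions. By (3.2), $V_i=V_{i-1}$ for $t\le\sigma^i_{\rm off}$, and hence $V=V_{i-1}$ there. On the $i$-th segment we get $q_i\le V\le C_{z_i}=q_i$, which is (b). Near a point $(t,x)\notin\Gamma(\sigma)$, only the fans with $\sigma^i_{\rm off}\le t$ are needed to represent $V$. Their stems avoid $(t,x)$, so (3.3) gives (a).

Conversely, let $Z$ be given. For $z=(\xi,s,q)\in Z$, the function $U_Z(\cdot,\xi)$ is nondecreasing and at most $q$ on $[0,s]$. Hence

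$$\{t\in[0,s]:U_Z(t,\xi)=q\} \tag{3.5}$$

is empty or a closed interval ending at $s$. Take these intervals as off-phases at $\xi$. Then (b) holds. Near every other point of its stem we have $C_z>U_Z$, so that fan can be omitted there, and (a) follows. ∎

**Lemma 3.3** (Two fans). *If $z=(\xi,s,q)$, $z'=(\xi',s',q')$ and $s'\le s<T$, then $\{x:C_z(T,x)<C_{z'}(T,x)\}$ is an interval, possibly empty.*

*Proof.* The function $\frac{x-\xi}{T-s}-\frac{x-\xi'}{T-s'}$ is nondecreasing in $x$, and so is $\Theta$. Thus $(C_z-C_{z'})(T,\cdot)$ is first nonincreasing and then nondecreasing. ∎

For $N\ge2$, divide $[a,b]$ into cells $X_1,\dots,X_N$ of length $h=(b-a)/N$ with midpoints $x_l$. A cell is *good* if its distance from $\Xi$ is at least $h$. Write $y_Z:=\partial_xU_Z(T,\cdot)$ and $J(Z):=\int_a^b\psi(y_Z,y_d)\,dx$.

**Lemma 3.4** (Stability). *Let* (A1), (A2) *hold. There is a constant $C$, depending only on $f,T,b-a,\psi,y_d$, such that the following holds for all finite $Z,Z'\subset\mathcal Z$.*

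*(i) $|J(Z)-J(Z')|\le Cm\big(\|U_Z-U_{Z'}\|_\infty\log N+1/N\big)$.*

*(ii) If $v_l\in[0,1]$ for all $l$, and $y_Z(x_l+)\le v_l\le y_Z(x_l-)$ for all good cells, then*
$$\Big|J(Z)-\sum_l\int_{X_l}\psi(v_l,y_d)\,dx\Big|\le Cm\frac{\log N}N .$$

*Proof.* At most $3m$ cells are not good, and they contribute $O(m/N)$. The good cells form a set $G$ of at most $m+1$ intervals. A common upper bound on second derivatives passes to minima, so (3.3) gives
$$\partial_xy_Z\le C\big(1+1/\operatorname{dist}(x,\Xi)\big)\quad\text{on }G.$$
Since $0\le y_Z\le1$, the total variation of $y_Z$ on $G$ is at most $Cm\log N$. This proves (ii).

For (i), let $E:=(U_{Z'}-U_Z)(T,\cdot)$. Then
$$|\psi(y_{Z'},y_d)-\psi(y_Z,y_d)-\psi_y(y_Z,y_d)E_x|\le CE_x^2.$$
Both $\psi_y(y_Z,y_d)$ and $E_x$ are bounded and have variation at most $Cm\log N$ on $G$. Integration by parts bounds $|\int_G\psi_yE_x|$ and $\int_GE_x^2$ by $Cm\|E\|_\infty\log N$. ∎

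For a single device at $0$, let $Q_\sigma(s)$ be $\kappa$ times the total on-time in $[0,s]$.

**Corollary 3.5.** *Let $\Xi=\{0\}$ and $u_I\equiv y^*$. Then $U^0=y^*x+\kappa t$, the potential of $\sigma$ satisfies $U(t,0)=Q_\sigma(t)$, and for $t\le t_*\le T$*

$$U(t,x)=\min\Big\{U^0(t,x),\ \min_{0\le s\le t_*}\big[Q_\sigma(s)+K((t-s)^+,x)\big]\Big\}. \tag{3.6}$$

*Proof.* Merge overlapping off-phases. Since $C_{z_i}(t,0)=q_i+\kappa(t-\sigma^i_{\rm on})^+$, induction in (3.4) gives $U(t,0)=Q_\sigma(t)$ and $q_i=Q_\sigma(\sigma^i_{\rm on})$. In (3.6), "$\le$" follows from (3.2). For "$\ge$", note that $C_{z_i}(t,x)$ is at least the term with $s=\min\{t,\sigma^i_{\rm on}\}$. ∎

## 4. Complexity of global optimization

### 4.1 *Model of computation*

In the first theorem an *operation* is an arithmetic operation, a comparison, or an evaluation of $K$, $\Theta$, $U^0$, $U^0_x(T,\cdot+)$ or $\int_{X_l}\psi(v,y_d)\,dx$ for a constant $v$. None of these data depends on the control. Remark 4.2 and the hardness results refer to Turing machines.

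### 4.2 *Main results*

**Theorem 4.1** (Global optimization without source term). *Let* (A1), (A2) *hold and $g=0$. For all $n\in\mathbb N\cup\{\infty\}$ and $N\ge2$ one can compute, with $O(m^3N^{11})$ operations, a schedule $\hat\sigma\in\Sigma_n$ such that*

$$J(y(\hat\sigma))\le\inf_{\sigma\in\Sigma_n}J(y(\sigma))+Cm\frac{\log N}{N}.$$

*The infimum is obtained with the same accuracy. The constant $C$ depends only on $f,T,b-a,\psi,y_d$, and not on $n$, $\Xi$ or $u_I$.*

Thus accuracy $\varepsilon$ takes a number of operations polynomial in $m$ and $1/\varepsilon$, and no additional switchings are used.

**Remark 4.2.** Fix rational polynomials $f,\psi$, a rational step function $y_d$ and rational $T,a,b$. Let $\Xi$ be rational and $u_I$ a rational step function. All values of $C_z$ and $U^0$ that the algorithm compares are then algebraic numbers of bounded degree, which can be compared exactly in polynomial time [4]. The cell integrals may be rounded to accuracy $N^{-2}$. The algorithm therefore runs in time polynomial in $1/\varepsilon$ and the length of the input.

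**Theorem 4.3** (Hardness with source term). *Let $f$ be a polynomial with rational coefficients satisfying* (A1). *Let $\Xi=\{0\}$, $u_I\equiv y^*$, $T=3$ and*

$$J(y)=\int_{-X}^X\big(1-y(T,x)\big)\,dx,$$

*where $X$ is a sufficiently large integer depending only on $f$. From a planar graph one can compute in polynomial time a source term satisfying* (A3), *an integer $n$, and rationals $J_*$ and $\varepsilon>0$ with the following properties.*

*(i) The functions $\alpha,\beta$ are piecewise polynomial with rational data. Their $C^1$ norms and the numbers $n$, $1/\varepsilon$, $1/\varepsilon_g$ are polynomially bounded in the size of the graph.*

*(ii) If the graph is 3-colourable, then $J(y(\sigma))\le J_*$ for a schedule with $0<\sigma^1_{\rm off}<\sigma^1_{\rm on}<\dots<\sigma^n_{\rm on}<T$.*

*(iii) Otherwise $J(y(\sigma))\ge J_*+\varepsilon$ for all $\sigma\in\Sigma_\infty$.*

*It is NP-hard both to approximate the optimal value within $\varepsilon/4$ and to find an $\varepsilon/4$-optimal schedule. If $f$ is not symmetric, one can take $g=\beta(1-y)$ with $\|\beta\|_{C^1}$ below any prescribed positive constant.*

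**Corollary 4.4** (Linear running costs). *In the setting of Theorem 4.3, let $f$ be not symmetric and let $g=0$. Then assertions (ii), (iii) and the hardness statements hold for the objective $\int_0^T\!\int_{\mathbb R}\beta y\,dx\,dt$, with a compactly supported weight $\beta\ge0$ as in (i). Assertion (iii) extends to all measurable flux limiters in the sense of* [5].

## 5. Proof of the main results

### 5.1 *Optimal selection of an envelope*

This subsection is combinatorial, and intervals are intervals of integers. We have *positions* $0,\dots,N+1$, *labels* $0,\dots,M$, real costs $c(l,i)$, and at each position $l$ a strict total order $\prec_l$ of the labels. We assume:

**(I)** For $i<j$, the set $\{l:j\prec_li\}$ is an interval, possibly empty, contained in $[1,N]$.

Let $\operatorname{first}_lR$ denote the first element of a set $R$ of labels with respect to $\prec_l$. Put

$$c(S):=\sum_{l=1}^Nc\big(l,\operatorname{first}_l(S\cup\{0\})\big),\qquad D(k;i,j):=\{l:k\prec_li\text{ and }k\prec_lj\}.$$

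Note that $D(k;i,j)$ is empty if $k\in\{i,j\}$.

**Proposition 5.1.** *Under* (I), *and for $n\le N$, a minimizer of $c(S)$ over all $S\subset\{1,\dots,M\}$ with $|S|\le n$ can be computed with $O(M^3N^5)$ operations.*

We first study a fixed set $S\ni0$. Put $W(l):=\operatorname{first}_lS$ and say that $W(l)$ *wins* at $l$. Assume that every label of $S$ wins somewhere. For $j\in S$ let

$$I_j:=\{l:j\prec_li\ \text{for all }i\in S,\ i<j\},\qquad W_j(l):=\operatorname{first}_l\{i\in S:i<j\}\quad(j>0).$$

By (I), $I_j$ is an interval. We will repeatedly use two facts:

- If $W_j(p)=i$, then $p\in I_i$.
- If $W(p)=i$, then $p\in I_i$, and $p\notin I_j$ for all $j>i$.

Two labels $i<j$ of $S$ are *adjacent* if $W_j(p)=i$ for some position $p$ with $\operatorname{dist}(p,I_j)\le1$. We call $p$ a *witness*. Two positions are *linked* if their winners are equal or adjacent.

**Lemma 5.2** (Triangulation). *Let $l<r$ be linked, with $i=W(l)$ and $j=W(r)$.*

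*(i) For every $k\in S$, the set $D(k;i,j)$ is contained in $]l,r[$ or disjoint from $[l,r]$.*

*(ii) If $r-l\ge2$, some $v\in\,]l,r[$ is linked to both $l$ and $r$.*

*Proof.* By reflection we may assume $i\le j$.

(i) Let $k\notin\{i,j\}$ and $D:=D(k;i,j)$. Clearly $l,r\notin D$. If $k>j$, then $D$ is an interval and the claim follows. If $k<i$, then $D$ is disjoint from $I_i\cup I_j$. This union contains $l$ and $r$, and it is an interval because $i$ and $j$ are equal or adjacent.

Now let $i<k<j$, and let $p$ be a witness. The interval $E:=\{x:k\prec_xi\}$ contains $D$, but neither $l$ nor $p$. Hence $D$ lies on one side of $l$. Suppose that $x<r<x'$ with $x,x'\in D$. The interval $I_j\cup\{p\}$ contains $r$ and is disjoint from $D$, so $x<p<x'$. This forces $p\in E$, a contradiction. Thus $D$ also lies on one side of $r$.

(ii) If $i$ or $j$ wins at some $v\in\,]l,r[$, we take this $v$. Assume that neither does. It suffices to find a label $k$ that is adjacent to $i$ and $j$ and wins in $]l,r[$.

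If $i=j$, let $k$ be the smallest label of $S$ that precedes $i$ at some $p\in\,]l,r[$. Since $[l,r]\subset I_i$, we have $k>i$. By minimality $W_k(p)=i$, and so $p\in I_k$. Thus $k$ is adjacent to $i$. As $l,r\notin I_k$, it wins in $I_k\subset\,]l,r[$.

If $i<j$, put $p_0:=\min I_j$, so that $l<p_0\le r$. Let $p\ge p_0-1$ be the smallest witness.

*Case $p\ge p_0$.* By minimality, $k:=W_j(p-1)$ differs from $i$, and $k$ is adjacent to $j$. Since $l,p\in I_i$, also $p-1\in I_i$, whence $i<k<j$. Now $p-1\in I_k$ and $W_k(p)=i$, so $k$ is adjacent to $i$. Moreover $l,p\notin I_k$, so $I_k\subset\,]l,p[$. The label $k$ cannot win in $[p_0,p-1]\subset I_j$. Hence it wins in $]l,p_0[$.

*Case $p=p_0-1$.* Among the labels $\le j$ of $S$, the first at $p$ is $i$ and the first at $p+1$ is $j$. One of these two positions lies in $]l,r[$, where neither $i$ nor $j$ wins. So there is a smallest $k>j$ in $S$ for which $I_k$ meets $\{p,p+1\}$. By minimality, $W_k(p)=i$ and $W_k(p+1)=j$. Thus $k$ is adjacent to both. As $l,r\notin I_k$, it wins in $]l,r[$. ∎

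*Proof of Proposition 5.1.* For $l<v<r$, call a triple $(l,i),(v,e),(r,j)$ of labelled positions *admissible* if $\operatorname{first}_v\{i,e,j\}=e$ and

$$D(e;i,j)\subset\,]l,r[,\qquad D(j;i,e)\cap[l,v]=\emptyset,\qquad D(i;e,j)\cap[v,r]=\emptyset. \tag{5.1}$$

For $0\le\nu\le n$ define $\mathcal V_\nu(l,i,l+1,j):=0$. For $r-l\ge2$ define

$$\mathcal V_\nu(l,i,r,j):=\min\big\{\mathcal V_{\nu_1}(l,i,v,e)+c(v,e)+\mathcal V_{\nu_2}(v,e,r,j)\big\}. \tag{5.2}$$

The minimum runs over all admissible $(v,e)$ and all $\nu_1,\nu_2\ge0$ with $\nu_1+\nu_2+\mathbb 1_{e\notin\{i,j\}}=\nu$. An empty minimum is $+\infty$. We claim that $\mathcal V_n(0,0,N+1,0)$ is the optimal value.

*Every finite value is realized.* We show by induction on $r-l$ that a finite $\mathcal V_\nu(l,i,r,j)$ comes with a set $R$, $|R|\le\nu$, such that

- $\operatorname{first}_p(R\cup\{i,j\})\in\{i,j\}$ for all $p\notin\,]l,r[$, and
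- $\mathcal V_\nu(l,i,r,j)=\sum_{l<p<r}c\big(p,\operatorname{first}_p(R\cup\{i,j\})\big)$.

For $r=l+1$ take $R=\emptyset$. Otherwise let $R_1,R_2$ belong to a minimizing choice in (5.2), and put $R:=R_1\cup R_2\cup(\{e\}\setminus\{i,j\})$.

At $v$ and outside $]l,r[$, the first element of $R\cup\{i,j\}$ belongs to $\{i,e,j\}$ by induction. By admissibility it equals $e$ at $v$, and it lies in $\{i,j\}$ outside $]l,r[$. On $]l,v[$, the first element of $R_2\cup\{e,j\}$ lies in $\{e,j\}$, and the first of $\{i,e,j\}$ lies in $\{i,e\}$. Hence the first element of $R\cup\{i,j\}$ is that of $R_1\cup\{i,e\}$. The interval $]v,r[$ is symmetric. This completes the induction.

*The optimum is reached.* Take an optimal set, add $0$, and delete the labels that never win. For linked $l<r$, let $R(l,r)$ be the set of labels other than $W(l),W(r)$ that win in $]l,r[$. By Lemma 5.2(i), these labels win nowhere else. We show by induction that

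$$\mathcal V_\nu\big(l,W(l),r,W(r)\big)\le\sum_{l<p<r}c(p,W(p))\qquad\text{for }\nu\ge|R(l,r)|. \tag{5.3}$$

Choose $v$ by Lemma 5.2(ii), and let $i,e,j$ win at $l,v,r$. If $e\notin\{i,j\}$, then $v\in D(e;i,j)$, and Lemma 5.2(i) gives the first condition in (5.1). If $j\notin\{i,e\}$, then $r\in D(j;i,e)$, and Lemma 5.2(i) for the pair $l,v$ gives the second. The third is symmetric. So the triple is admissible.

The sets $R(l,v)$, $R(v,r)$ and $\{e\}\setminus\{i,j\}$ are disjoint subsets of $R(l,r)$. Thus (5.2) yields (5.3). The positions $0$ and $N+1$ are linked, since $0$ wins at both. This proves the claim.

Once the endpoints of the intervals in (I) are tabulated, admissibility can be tested with $O(1)$ operations. There are $O(M^2N^3)$ values in (5.2), and each is a minimum of $O(MN^2)$ terms. Backtracking gives a minimizer. ∎

### 5.2 *Proof of Theorem 4.1*

Consider the $M=mN^2$ fans with

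$$s\in\tfrac TN\{0,\dots,N-1\},\qquad q-U_I(\xi)\in\tfrac{\kappa T}N\{0,\dots,N-1\}.$$

Number them $z_1,\dots,z_M$ so that $s$ is nondecreasing. Every fan is within $2\kappa T/N$ of one of these in the uniform norm.

At a position $1\le l\le N$, order the labels $i\ge1$ by increasing $C_{z_i}(T,x_l)$, give ties to the smaller label, and put $0$ last. At the positions $0$ and $N+1$ use the natural order. Then (I) holds by Lemma 3.3. Define

$$c(l,i):=\int_{X_l}\psi(v_{l,i},y_d)\,dx,\qquad
v_{l,i}:=\begin{cases}\partial_xC_{z_i}(T,x_l)&\text{if }i\ge1\text{ and }C_{z_i}(T,x_l)<U^0(T,x_l),\\ U^0_x(T,x_l+)&\text{otherwise.}\end{cases}$$

Let $Z=\{z_i:i\in S\}$, and let $i$ win at $l$. Then $v_{l,i}$ is a supergradient of a function that touches $U_Z(T,\cdot)$ from above at $x_l$. Hence $y_Z(x_l+)\le v_{l,i}\le y_Z(x_l-)$, and Lemma 3.4(ii) gives
$$|c(S)-J(Z)|\le Cm\log N/N.$$

At most $N$ labels $i\geq1$ can win, so we may replace $n$ by $\min\{n,N\}$ in the discrete problem. Proposition 5.1 computes a minimizer $\hat S$, with set of fans $\hat Z$. By Proposition 3.2 and Lemma 3.4(i), both $c(\hat S)$ and $J(\hat Z)$ are within $Cm\log N/N$ of $\inf_{\Sigma_n}J$.

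The schedule of $\hat Z$ is given by (3.5). We compute its off-times rounded up to multiples of $T/N^2$, by scanning this grid, and call the result $\hat\sigma$. Rounding preserves the order of the off-times and the inequalities $\sigma^i_{\rm off}\le\sigma^i_{\rm on}$. Each of the at most $N$ steps in (3.4) adds at most $\kappa T/N^2$ to the error in the potential. A last application of Lemma 3.4(i) finishes the proof. ∎

### 5.3 *Observing the control from both sides*

From now on we work in the setting of Theorem 4.3. Constants depend only on $f$. A quantity is *computable* if it can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$ and the input size.

The value of the potential at a point $p$ is a minimum over the times $s$ at which a characteristic can leave the device. We need two families of such values that agree to second order in $s$ and differ at third order. An asymmetric flux provides them on the two sides of the device. For a symmetric flux we create the difference by a source term.

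**Lemma 5.3.** *There are $t_*\in\,]1,2]$, points $p_\pm\in\,]1,2[\times\mathbb R$ and, for all $p$ near $p_\pm$, functionals*

$$P_p(\sigma)=\min\Big\{d_p,\ \min_{0\le s\le t_*}\big[Q_\sigma(s)+F_p(s)\big]\Big\} \tag{5.4}$$

*with computable $d_p$ and $F_p$, such that the following holds.*

*(i) $F_p$ is Lipschitz with $-\kappa\le F_p'\le0$, the number $d_p$ is continuous in $p$, and $F_{p_\pm}(1)<d_{p_\pm}$.*

*(ii) $F_p(s)$ is smooth near $(p,s)=(p_\pm,1)$, and $p\mapsto(F_p'(1),F_p''(1))$ is a local diffeomorphism at $p_\pm$.*

*(iii) At $s=1$ we have $F'_{p_+}=F'_{p_-}\in\,]-\kappa,0[$, $F''_{p_+}=F''_{p_-}$ and $F'''_{p_+}\ne F'''_{p_-}$.*

*(iv) For each small rational $\rho>0$ there is a source term $g_0$, with solution $y_0(\sigma)$ and potential $\hat U(t,x):=U^0(t,x)+\int_{-\infty}^x(y_0-y^*)$, such that, uniformly in $\sigma$ and $p$,*

$$Q_\sigma(s)=\hat U(s,0)\quad(s\le t_*),\qquad P_p(\sigma)=c_*\hat U(p)+O(\rho).$$

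*If $f$ is not symmetric, then $g_0=0$ and $c_*=1$. Otherwise $g_0$ is given by* (5.5) *below and $c_*=2$.*

*Proof.* **Case 1: $f$ is not symmetric.** Put $t_*=2$. For $p=(t,x)$ let $F_p(s):=K((t-s)^+,x)$ and $d_p:=U^0(p)$. Then (iv) is Corollary 3.5.

Write $p=(1+\tau,\tau f'(w))$ with $w\in\,]0,1[$ and $w\ne y^*$. Differentiating the relation $f'(w(s))=x/(t-s)$, we obtain at $s=1$

$$F_p'=f(w),\qquad F_p''=\frac{f'(w)^2}{\tau f''(w)},\qquad F_p'''=(F_p'')^2\,\mathcal B(w),\quad\text{where } \mathcal B:=\frac{3f''}{f'^2}-\frac{f'''}{f'f''}.$$

The first two formulas give (ii).

Let $w_-(E)<y^*<w_+(E)$ be the solutions of $f(w)=E$ for $E\in\,]-\kappa,0[$. Since $w_\pm''=-f''/f'^3$, we have $\mathcal B(w_\pm)=-(\log|w_\pm''|)'$. Suppose that $\mathcal B(w_+)\equiv\mathcal B(w_-)$. Then $w_+'-cw_-'$ is constant for some $c$. As $E\downarrow-\kappa$, both derivatives blow up and their ratio tends to $-1$, so $c=-1$. Thus $w_++w_-=c_1E+c_0$, and
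$$f\big(c_1f(w)+c_0-w\big)=f(w)$$
holds as an identity of polynomials. Comparing degrees gives $c_1=0$, and $E\uparrow0$ gives $c_0=1$. Hence $f$ is symmetric, a contradiction.

We can therefore fix a rational $E$ with $\mathcal B(w_+)\ne\mathcal B(w_-)$. Choose $\tau_\pm$ so that $F''_{p_\pm}(1)$ equals a common large integer. Then (iii) holds. As this integer grows, $p_\pm\to(1,0)$, $F_{p_\pm}(1)\to0$ and $d_{p_\pm}\to\kappa$. This gives (i).

**Case 2: $f$ is symmetric.** Here $y^*=\frac12$. Let $w_+=\frac34$ and $w_-=\frac14$. For a small rational $\tau>0$ put $t_*=1+\tau$ and $x_\pm=\tau f'(w_\pm)$. Fix a piecewise polynomial $\bar y\in C^1(\mathbb R;[0,1])$ with rational data such that

$$\bar y=w_++(x-x_+)^2\ \text{ near }x_+,\qquad \bar y=w_-\ \text{ near }x_-,\qquad \bar y=\tfrac12\ \text{ for large }|x|.$$

Let $\bar U(x):=U^0(t_*,x)+\int_{-\infty}^x(\bar y-\frac12)$. For a much smaller rational $\tau'>0$ put $p_\pm:=(t_*+\tau',\,x_\pm+\tau'f'(w_\pm))$. For $p=(t,x)$ near $p_\pm$ define

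$$G_p(x'):=\bar U(x')+2K(t-t_*,x-x'),$$
$$F_p(s):=\min_{x'}\big[K(t_*-s,x')+G_p(x')\big],\qquad d_p:=\min_{x'}\big[U^0(t_*,x')+G_p(x')\big],$$

with minima over $|x'-x|\le M_{f'}(t-t_*)$. On this interval $U^0(t_*,x')-K(\tau,x')=\kappa+O(\tau)$, and (i) follows.

Write $\mathcal K(s,x'):=K(t_*-s,x')$. For $(p,s)$ near $(p_\pm,1)$, the function $\mathcal K+G_p$ is uniformly convex in $x'$ on the interval, because $\bar U''=O(\tau')$ there. At $(p_\pm,1)$ its derivative at the interior point $x_\pm$ is $w_\pm+w_\pm-2w_\pm=0$. So the minimizer $x'$ is unique and depends smoothly on $(p,s)$. With $\dot x:=-\mathcal K_{sx}/(\mathcal K_{xx}+G_p'')\ne0$ we have

$$F_p'=\mathcal K_s,\qquad F_p''=\mathcal K_{ss}+\mathcal K_{sx}\dot x,\qquad F_p'''=(\partial_s+\dot x\partial_x)^3\mathcal K+G_p'''\dot x^3,$$

where $\dot x$ is held fixed in the last formula.

Symmetry of $f$ gives $K(\cdot,-x)=K(\cdot,x)-x$. Without the term $(x-x_+)^2$ in $\bar y$, the functions $F_{p_+}$ and $F_{p_-}$ would therefore differ by a constant. That term leaves the first two derivatives at $s=1$ unchanged and adds $2\dot x^3$ to $F_{p_+}'''(1)$. Since $F_{p_\pm}'(1)=f(w_\pm)$, this proves (iii).

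For (ii), we recover $p$ smoothly from $(F_p'(1),F_p''(1))$. The value $F_p'(1)=f(w)$ determines $w$, and hence $x'=\tau f'(w)$ and $G_p'(x')=-w$. Then $F_p''(1)$ determines $G_p''(x')$. With $\tilde w:=K_x(t-t_*,x-x')$, the equations

$$G_p'(x')=\bar y(x')-2\tilde w,\qquad G_p''(x')=\bar y'(x')+\frac2{(t-t_*)f''(\tilde w)},\qquad x=x'+(t-t_*)f'(\tilde w)$$

determine $\tilde w$, $t$ and $x$ in turn.

For (iv), take

$$g_0:=\vartheta(t)\chi(x)\big(\bar y(x)-y\big). \tag{5.5}$$

Here $\vartheta\ge0$ is supported in $[t_*,t_*+\rho]$ and has integral $\log2+O(\rho)$. The function $\chi$ takes values in $[0,1]$, vanishes for $|x|\le\rho$ and equals $1$ for $|x|\ge2\rho$. Both are piecewise polynomial with rational data and have $C^1$ norm $O(\rho^{-2})$.

Up to time $t_*$, the function $\hat U$ is the source-free potential $U$. On $[t_*,t_*+\rho]$ it satisfies
$$\hat U_t=-f(y_0)+\vartheta(t)\big(\bar U-\hat U+O(\rho)\big).$$
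Integration gives $2\hat U(t_*+\rho,\cdot)=U(t_*,\cdot)+\bar U+O(\rho)$. After time $t_*+\rho$, the domain of dependence of $p$ contains neither the device nor a source. The Lax–Hopf formula yields
$$2\hat U(p)=\min_{x'}\big[U(t_*,x')+G_p(x')\big]+O(\rho).$$
By (3.6), this minimum is $P_p(\sigma)$. ∎

### 5.4 *Encoding a colouring problem*

A *marked grid* is a $k\times k$ grid graph, $k\ge2$, in which some edges are marked "$=$" and some "$\ne$". It is *colourable* if its vertices can be given colours $0,1,2$ that respect all marks.

Deciding this is NP-hard. Indeed, 3-colourability of planar graphs is NP-complete [10]. By [19], a planar graph can be drawn in polynomial time on a polynomial grid, with vertices as disjoint horizontal segments and edges as vertical segments whose interiors meet no other segment. Mark one grid edge of each vertical segment "$\ne$", and mark all other grid edges of the drawing "$=$".

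**Lemma 5.4.** *For every marked grid there is an affine combination $\Lambda(\sigma)$ of polynomially many values $Q_\sigma(s)$, $0<s\le t_*$, and $P_p(\sigma)$, with computable points and computable, polynomially bounded coefficients, such that:*

*(i) if the grid is colourable, then $\Lambda(\sigma)\le\frac18$ for a schedule with $n=2k^2+1$ off-phases and strictly increasing switching times in $]0,T[$;*

*(ii) otherwise $\Lambda(\sigma)\ge\frac78$ for all $\sigma\in\Sigma_\infty$.*

*Proof.* We write $O^*$ for bounds that hold up to a factor polynomial in $k$ and independent of $\eta$. The small parameter $\eta$ is a sufficiently high fixed power of $1/k$.

*Step 1: Edges as quartics.* Let $L=k^2$. Give the vertex in row $r\in\{0,\dots,k-1\}$ and column $c\in\{1,\dots,k\}$ the index $(-1)^r(rk+c)\in[-L,L]$. These indices are distinct. A vertical edge $\{u,v\}$ has $u+v=\pm k$, and a horizontal edge has $|u-v|=1$. Assign to them, respectively,

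$$\pi_{uv}(i):=(i-u)^2(i-v)^2,\qquad \pi_{uv}(i):=(i-u)(i-v)\Big(\big(i+k+\tfrac{u+v}2\big)^2+1\Big).$$

In both cases $\pi_{uv}$ is a monic quartic with cubic coefficient $\pm2k$. It vanishes at $u$ and $v$, and it is at least $1$ at all other integers.

*Step 2: A reference schedule.* Let $-A$, $B$, $\gamma_\pm$ be the first three derivatives of $F_{p_\pm}$ at $1$. After relabelling we may assume $\gamma_+>\gamma_-$. Put

$$\omega:=\frac{(\gamma_+-\gamma_-)\eta^3}{24k},\qquad\delta:=\frac\omega{12n},\qquad\phi(i):=A\eta i-\frac B2\eta^2i^2-\frac{\gamma_++\gamma_-}{12}\eta^3i^3+\omega i^4.$$

For $|i|\le L$ let $s_i:=1+\eta i$ and $q_i:=\phi(i)-\phi(-L-1)$. The reference schedule $\bar\sigma$ has the off-phases $[r_i,s_i]$, where
$$r_{-L}:=q_{-L}/\kappa,\qquad r_i:=s_{i-1}+(q_i-q_{i-1})/\kappa\quad(i>-L).$$
We have $\phi(i)-\phi(i-1)=A\eta+O^*(\eta^2)$ and $0<A<\kappa$. Hence all phases have length at least $c\eta$ for a constant $c>0$, and $Q_{\bar\sigma}(s_i)=q_i$.

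The intervals $|t-r_i|\le2\delta/\kappa$ are called *windows*. A schedule is *regular* if it agrees with $\bar\sigma$ a.e. on $[0,t_*]$ outside the windows. It may switch arbitrarily often inside them. For a regular schedule write $Q_\sigma(s_i)=q_i+\delta h_i$. Then $|h_i|\le2n$.

*Step 3: Reading off one edge.* Let $\pi_1,\pi_2=O^*(1)$. By Lemma 5.3(ii) there is $p=p_\pm+O^*(\eta)$ with
$$F_p'(1)=-A+\omega\pi_1/\eta,\qquad F_p''(1)=B+2\omega\pi_2/\eta^2.$$
Since $F_p'''(1)=\gamma_\pm+O^*(\eta)$, Taylor's formula gives
$$q_i+F_p(s_i)=\text{const}+\omega\big(i^4\pm2ki^3+\pi_2i^2+\pi_1i\big)+O^*(\eta^4).$$
Hence for every edge $\{u,v\}$ and every $|\zeta|\le2$ there is a point $p$ with

$$q_i+F_p(s_i)=\text{const}+\omega\,\pi_{uv}(i)+\delta\zeta\,\frac{i-u}{v-u}+O^*(\eta^4),\qquad|i|\le L. \tag{5.6}$$

This point is computable by difference quotients and a grid search, because the local diffeomorphism is fixed.

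Let $\sigma$ be regular and $H:=Q_\sigma+F_p$. We claim that

$$P_p(\sigma)=\min\{H(s_u),H(s_v)\}. \tag{5.7}$$

The function $H$ is $\kappa$-Lipschitz. It is nondecreasing on on-phases and nonincreasing on off-phases. Near $s=1$ we have $F_p'\le-A/2$. Thus $H$ falls by at least a constant times $\eta$ between the $i$-th window and $s_i$, whereas it varies by at most $4\delta$ in the window. The same slope bound shows that $H(0)-H(s_{-L})$ is at least a positive constant. So $H$ attains its minimum at one of the $s_i$.

Next, $H(s_i)=F_{p_\pm}(1)+O^*(\eta)<d_p$. Finally, for $i\notin\{u,v\}$, (5.6) gives
$$H(s_i)-H(s_u)\ge\omega-6n\delta-O^*(\eta^4)>0.$$
This proves (5.7).

For arbitrary $\sigma$ define
$$\Lambda_{uv}^\zeta(\sigma):=\delta^{-1}\big[Q_\sigma(s_u)+F_p(s_u)+Q_\sigma(s_v)+F_p(s_v)-2P_p(\sigma)\big].$$
For regular $\sigma$, (5.6) and (5.7) yield

$$\Lambda_{uv}^\zeta(\sigma)=\delta^{-1}|H(s_u)-H(s_v)|=|h_u-h_v-\zeta|+O^*(\eta). \tag{5.8}$$

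*Step 4: The functional.* Put $\varphi_=(z):=|z|$ and

$$\varphi_{\ne}(z):=\operatorname{dist}(z,\{\pm1,\pm2\})=\sum_{\zeta\in\{\pm1,\pm2\}}|z-\zeta|-\sum_{\zeta\in\{0,\pm3/2\}}|z-\zeta|-2.$$

Let $\Phi(h)$ be the sum, over the marked edges, of $\varphi_=(h_u-h_v)$ or $\varphi_{\ne}(h_u-h_v)$ according to the mark. Obtain $\Lambda_0(\sigma)$ from this sum by replacing every $|h_u-h_v-\zeta|$ with $\Lambda_{uv}^\zeta(\sigma)$. There are at most $14k^2$ such terms. By (5.8) and the choice of $\eta$, we have $|\Lambda_0(\sigma)-\Phi(h)|\le\frac18$ for regular $\sigma$.

Let $\Delta(\sigma)$ be the integral of $|Q_\sigma'-Q_{\bar\sigma}'|$ over $[0,t_*]$ minus the windows. The difference $Q_\sigma'-Q_{\bar\sigma}'$ has a fixed sign on each phase of $\bar\sigma$. Hence $\Delta$ is an affine combination of $O(n)$ values of $Q_\sigma$. Define
$$\Lambda:=\Lambda_0+56k^2\delta^{-1}\Delta.$$

Given $\sigma$, let $\sigma'$ be a regular schedule that agrees with $\sigma$ in the windows. Then $|Q_\sigma-Q_{\sigma'}|\le\Delta(\sigma)$ on $[0,t_*]$. By (5.4), each $\Lambda_{uv}^\zeta$ changes by at most $4\Delta(\sigma)/\delta$. Therefore

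$$\Lambda(\sigma)\ge\Lambda_0(\sigma'). \tag{5.9}$$

*Step 5: The gap.* Let $h$ be a colouring, extended by $0$ to the unused indices and to $-L-1$. Shift each $r_i$ by $\delta(h_i-h_{i-1})/\kappa$. The resulting schedule is regular and realizes these $h_i$. Since $\Phi(h)=0$, assertion (i) follows.

Conversely, suppose that $\Phi(h)<1$ for some real vector $h$. Orient the marked edges. Round each difference $h_u-h_v$ to $0$ on edges marked "$=$", and to a nearest element of $\{\pm1,\pm2\}$ on edges marked "$\ne$". Around any cycle of marked edges, the signed sum of the rounded values is an integer of modulus less than $1$, so it vanishes. The rounded values are thus the differences of an integer function on the vertices. Modulo $3$, this function is a colouring.

If the grid is not colourable, we therefore have $\Phi\ge1$ everywhere, and (5.9) gives (ii). ∎

### 5.5 *Proof of Theorem 4.3 and Corollary 4.4*

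*Proof of Theorem 4.3.* We convert the graph into a marked grid and realize $\Lambda$ by a small source term. If $f$ is not symmetric, put $\vartheta=0$. Below, "const" denotes computable numbers that do not depend on $\sigma$, and all estimates are uniform in $\sigma\in\Sigma_\infty$.

By Lemmas 5.3(iv) and 5.4,
$$\Lambda(\sigma)=\text{const}+\sum_j\ell_j\hat U(t_j,x_j)+O(\rho\ell),\qquad\ell:=1+\sum_j|\ell_j|,$$
where $\ell$ is polynomially bounded. By finite speed of propagation, $y_0=y^*$ for $|x|\ge X_1$, with a fixed integer $X_1>\max|x_j|$. The mass $\mathcal M_0(t):=\int(y_0-y^*)\,dx$ satisfies

$$\mathcal M_0'=\vartheta(t)\big(\text{const}-\mathcal M_0+O(\rho)\big), \tag{5.10}$$

so it is independent of $\sigma$ up to $O(\rho)$. Put $Y_j:=[-X_1,x_j]$ if $\ell_j\ge0$, and $Y_j:=[x_j,X_1]$ otherwise. In both cases
$$\ell_j\hat U(t_j,x_j)=\text{const}+|\ell_j|\int_{Y_j}(y_0-y^*)(t_j,x)\,dx+O(\rho|\ell_j|).$$
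All weights are now nonnegative.

We smooth them at a scale $\rho'$. Replace $\mathbb 1_{Y_j}$ by a $C^1$ function with values in $[0,1]$ that is supported in $\rho'\le|x|\le X_1$ and differs from $\mathbb 1_{Y_j}$ on a set of measure $O(\rho')$. Replace the evaluation at $t_j$ by a $C^1$ average over a time interval of length $\rho'$ in $[t_j-2\rho',t_j]$. These intervals avoid $\{\vartheta>0\}$, and outside that set $\hat U$ is uniformly Lipschitz. Use piecewise polynomials with rational data throughout, and round the coefficients to rationals with total error at most $\rho'$.

Let $e(t):=\exp(-\int_t^T\vartheta)$. In the symmetric case $e=\frac12+O(\rho)$ for $t\le t_*$, and we double the weights with $t_j\le t_*$. On the supports of all other weights $e=1$. The sum of the weights is a function $\lambda\ge0$, independent of $\rho$, with $\|\lambda\|_\infty=O(\ell/\rho')$, $\|\lambda\|_{C^1}=O(\ell/\rho'^2)$ and

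$$\iint e\lambda\,(y_0-y^*)\,dx\,dt=\text{const}+\Lambda(\sigma)+O\big((\rho+\rho')\ell\big). \tag{5.11}$$

For $\mu>0$ set
$$g:=g_0+\mu\lambda(t,x)(1-y).$$
This source term satisfies (A3). Let $X\ge X_1+3M_{f'}$. The corresponding solution $y$ equals $y^*$ for $|x|\ge X$. Thus $J=2X(1-y^*)-\mathcal M(T)$, where $\mathcal M:=\int(y-y^*)\,dx$. This mass satisfies (5.10) with the additional term $\mu\int\lambda(1-y)\,dx$. Solving the linear equation gives
$$J=\text{const}+\mu\iint e\lambda\,(y-y^*)\,dx\,dt+O(\rho).$$
By (2.1), $\|y(t,\cdot)-y_0(t,\cdot)\|_1\le\mu\|\lambda\|_1$. Together with (5.11) we obtain
$$J(y(\sigma))=\text{const}+\mu\Lambda(\sigma)+O\big(\mu(\rho+\rho')\ell+\mu^2\ell^2/\rho'^2+\rho\big).$$

Choose $\rho'$, then $\mu$, then $\rho$ as sufficiently high fixed powers of $1/k$. We can then compute a rational $J_1$ with

$$|J(y(\sigma))-J_1-\mu\Lambda(\sigma)|\le\mu/8\qquad\text{for all }\sigma\in\Sigma_\infty. \tag{5.12}$$

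With $J_*:=J_1+\mu/4$ and $\varepsilon:=\mu/2$, assertion (i) holds by construction, and (ii), (iii) follow from Lemma 5.4.

Knowing the optimal value within $\varepsilon/4$ therefore decides colourability. So does an $\varepsilon/4$-optimal schedule with rational switching times. Indeed, by (5.12) its value $\Lambda(\sigma)$, which is computable, is at most $\frac12$ if the graph is 3-colourable. Otherwise it is at least $\frac78$.

If $f$ is not symmetric, then $g=\beta(1-y)$ with $\beta=\mu\lambda$. Decreasing $\mu$ by a polynomial factor makes $\|\beta\|_{C^1}$ smaller than any prescribed constant. ∎

*Proof of Corollary 4.4.* Here $g_0=0$ and $e=1$. Multiplying (5.11) by $\mu$ gives (5.12) for the running cost with $\beta=\mu\lambda$, and we conclude as before.

Schedules correspond to the piecewise constant flux limiters that take only the two extreme values. These are weak-$*$ dense in the set of all measurable limiters. By [5, Prop. 3.3], weak-$*$ convergence of limiters implies locally uniform convergence of the potentials. Since $\iint\beta y=-\iint\beta_xU$, the lower bound (iii) passes to the limit. ∎

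## 6. Conclusion and future work

Without a source term, the final potential is a lower envelope of fans on a line. It can be split recursively at pairs of points, and this makes global optimization tractable. A source term lets the final state record the shocks at earlier times. The shocks on the two sides of a single device can then encode an arbitrary planar graph.

We have not tried to optimize the exponent in Theorem 4.1, and a practical method would need a much smaller one. That theorem bounds the total number of off-phases. It does not cover separate bounds for each device or minimal phase lengths. For symmetric fluxes our reduction uses a source term of polynomial size, and we do not know whether small source terms suffice. Finally, Theorem 4.3 concerns accuracies $\varepsilon$ that are inverse polynomial in the input size. It leaves open the complexity at a fixed accuracy.
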